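# On Optimal Spectral Clustering for Multigrid with Block Jacobi Smoothing and Ideal Transfer Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucero Lorca, McCoid and Outrata constructed a two-level cycle, with ideal transfer operators and $m$ block Jacobi pre- and post-smoothings, whose error operator has spectrum $\{0,(2m+1)^{-2}\}$. With the same operator applications, we replace $(2m+1)^{-2}$ by an explicit number $\rho_m\sim 4\,(3.2099\ldots)^{-(2m+1)}$, for every nonsingular matrix with nonsingular diagonal blocks. After scaling, the new cycle has exactly the smallest worst-case energy-norm error on positive definite matrices among all real stationary schemes that combine $2m$ such smoothing steps with one coarse solve. Data-dependent coefficients gain less than a factor of four. We also prove that an exact solver built from these operators on $\ell+1$ levels needs $2^\ell$ coarsest solves in the worst case. It therefore cannot be a V-cycle.

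## 1 Introduction

A multigrid cycle is assembled from a smoother, two transfer operators and a coarse solver. Once these are fixed, one can ask how much a given number of calls to each can achieve.

Lucero Lorca, McCoid and Outrata [1] consider a matrix with $2\times2$ blocks, the block Jacobi smoother and the ideal transfer operators. Under a diagonalizability assumption, they find parameters for $m$ pre- and $m$ post-smoothings that leave the error propagation operator with only the eigenvalues $0$ and $1/(2m+1)^2$. Two cycles then solve the system exactly, and recursion gives a direct method shaped like a W-cycle. Two features of this result invite improvement:

- the size of the nonzero eigenvalue;
- the second coarse correction on each level. The existence of a direct V-cycle with a regular, that is nonsingular, smoother is posed as open in [1].

Our goal is to determine how far each can be improved with these operators. The first can be improved exponentially. By recombining the pre-smoothing iterates, we obtain a cycle with the same operator applications and the nonzero eigenvalue

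$$\rho_m=\prod_{i=1}^m\Big(2+2\cos\frac{i\pi}{2m+1}\Big)^{-2}.\tag{1}$$

No diagonalizability is needed (Theorem 1). The two eigenvalues compare as follows.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $(2m+1)^2$ | 9 | 25 | 49 | 81 | 121 | 169 |
| $1/\rho_m$ | 9 | 89.7 | 911 | $9.31\cdot10^3$ | $9.54\cdot10^4$ | $9.80\cdot10^5$ |

Our lower bounds concern the *schemes* of Definition 1. These combine the given operators in any order, but apply the smoother only as a whole.

For Hermitian positive definite (HPD) matrices, the best worst-case energy-norm error of a real stationary scheme with $2m$ smoothing steps and one coarse solve is exactly $\rho_m/(2-\rho_m)$. Complex and data-dependent coefficients cannot bring it below $\rho_m/6$. Both bounds already hold for the one-dimensional Poisson problem (Theorem 2).

The second feature cannot be improved. For every bound on the total number of steps, there is an HPD system on which an exact scheme must descend at least $2^j$ times to the $j$-th coarse level (Theorem 3). This answers the question of [1] negatively for the smoother and transfer operators used there. The inexact V-cycle built from the new method does converge rapidly. For HPD matrices its convergence factor is at most $4(m+1)\rho_m$, on any number of levels (Theorem 4). All statements assume exact arithmetic.

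Section 2 fixes the notation and the class of schemes. Section 3 describes the new cycle, and Section 4 computes its spectrum. Sections 5 and 6 prove the lower bounds for one coarse solve and for direct methods. Section 7 treats conditioning and the V-cycle, and Section 8 concludes.

### 1.1 Existing methods

The smoothing polynomial of [1] is a Chebyshev polynomial of the fourth kind. Lottes [2] showed that this polynomial optimizes a classical two-level bound, and obtained V-cycle bounds of order $m^{-2}$ from the theory of McCormick [3]. Phillips and Fischer [4] studied one-sided variants. These works treat general smoothers and coarse spaces. Their error operators are products of smoothing polynomials and a coarse correction. We give up this product form and exploit the block structure.

For the one-dimensional Poisson problem, Kaya [5] found that the Jacobi weights $1$ and $1/2$ make all two-grid eigenvalues vanish. The error operator is then nilpotent, although by Theorem 2 it is not zero in general. For this reason we measure a single cycle by its norm.

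Our lower bound for one coarse solve is related to Kneser's inequality for the norms of the factors of a polynomial on an interval [6, 7], where the constant $3.2099\ldots$ also appears. We borrow the logarithmic integral method of Boyd [8] and Pritsker [9], and combine it with a refinement of an inequality of Duffin and Schaeffer [10]. Our class of schemes is a multilevel analogue of the linear span model familiar from first-order optimization.

## 2 Background

Let

$$L=\begin{bmatrix}A&B\\C&D\end{bmatrix}\in\mathbb C^{N\times N},\qquad D\in\mathbb C^{n\times n},\quad 0<n<N,$$

with $L$, $A$ and $D$ nonsingular. We solve $L\mathbf u=\mathbf v$ using

$$P=\begin{bmatrix}-A^{-1}B\\I\end{bmatrix},\quad R=\begin{bmatrix}-CA^{-1}&I\end{bmatrix},\quad S=\begin{bmatrix}A&0\\0&D\end{bmatrix},\quad M_0=RLP=D-CA^{-1}B.$$

Set $J=I-S^{-1}L$, $Q=PM_0^{-1}RL$ and $\Sigma=\operatorname{diag}(I_{N-n},-I_n)$. The diagonal blocks of $J$ vanish, and $RL=[\,0\ \ M_0\,]$. Hence

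$$\Sigma J=-J\Sigma,\qquad E^{(c)}:=I-Q=\begin{bmatrix}I&A^{-1}B\\0&0\end{bmatrix}=\tfrac12(I+\Sigma)(I-J).\tag{2}$$

If $L$ is HPD, then $J$ and $Q$ are self-adjoint in the energy inner product, whose norm we denote by $\|\cdot\|_L$. In that case the spectrum of $J$ lies in $(-1,1)$, because $S^{-1}L$ has positive spectrum and $J$ is similar to $-J$.

Throughout, $m\ge1$ and $\nu=2m+1$. We use the Chebyshev polynomials

$$T_\nu(\cos\theta)=\cos\nu\theta,\qquad U_{2m}(\cos\theta)=\frac{\sin\nu\theta}{\sin\theta},\qquad W_m(\cos\theta)=\frac{\sin(\nu\theta/2)}{\sin(\theta/2)}.$$

They satisfy

$$T_\nu^2+(1-t^2)U_{2m}^2=1,\qquad (1-t)W_m^2=1-T_\nu,\qquad W_m(t)W_m(-t)=(-1)^mU_{2m}(t).\tag{3}$$

The cycle of [1] uses the parameters $\hat\alpha_i=1/(1-\cos(2\pi i/\nu))$. Its smoothing polynomial $\prod_i(1-\hat\alpha_i+\hat\alpha_it)$ equals $W_m(t)/\nu$, so its error operator is

$$\hat E=I-\hat M^{-1}L=\nu^{-2}\,W_m(J)E^{(c)}W_m(J).\tag{4}$$

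A *hierarchy* consists of matrices $L_0=L,L_1,\dots,L_\ell$. Each $L_j$ with $j<\ell$ is partitioned as above and has operators $P_j,R_j,S_j$, and $L_{j+1}=R_jL_jP_j$. The two-level case is $\ell=1$.

**Definition 1.** A *scheme* stores two kinds of vectors on each level, residuals and corrections. It starts from the residual $\mathbf v$ on level $0$ and returns a correction $\mathbf x$ on level $0$. Each step is one of the following:

- form a linear combination of stored vectors of the same kind and level;
- apply $L_j$ to a correction, giving a residual;
- apply $S_j^{-1}$ to a residual, giving a correction (a *smoothing step*);
- restrict a residual with $R_j$, or prolong a correction with $P_j$;
- apply $L_\ell^{-1}$ to a residual on level $\ell$, giving a correction (a *coarsest solve*).

A scheme is *stationary* if its steps and coefficients are fixed in advance. Otherwise they may depend on $L$ and $\mathbf v$ in any way. A *run* is the sequence of steps, with their coefficients, executed on a particular input.

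This class contains the multiplicative and additive cycles built from these operators, Krylov methods preconditioned by them, and the K-cycle [11].

**Remark 1.** A scheme cannot apply $A^{-1}$ and $D^{-1}$ separately. Some such restriction is needed for the question of [1] to have content. A relaxation with $A^{-1}$ alone makes the V-cycle direct, as recalled in [1]. So does a step of the regular block Gauss–Seidel smoother that relaxes the $A$-block last.

## 3 New clustered method

For $i=1,\dots,m$, let

$$c_i=\cos\frac{i\pi}{\nu},\qquad \alpha_i=\frac1{1+c_i},\qquad q_i(t)=\prod_{j=1}^i\frac{t+c_j}{1+c_j},$$

and put $q_0=1$ and $q_*=q_m$. Up to their order, the $\alpha_i$ arise from the $\hat\alpha_i$ on replacing $-\cos$ by $|\cos|$. Since $U_{2m}(t)=4^m\prod_i(t^2-c_i^2)$, we have

$$q_*(t)q_*(-t)=(-1)^m\rho_mU_{2m}(t).\tag{5}$$

Since $c_1\ge1/2$ and all $c_i>0$, we also have $\rho_m\le4^{1-m}/9$. Therefore

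$$\rho_m\le\tfrac19,\qquad \nu\rho_m\le\tfrac13,\qquad (m+1)\rho_m\le\tfrac29.\tag{6}$$

Define

$$p_*(t)=\frac{1+t}2\,q_*(t)^2+\frac{\rho_m}2\big(1-T_\nu(t)\big).\tag{7}$$

The leading coefficient of $q_*^2$ is $4^m\rho_m$ and that of $T_\nu$ is $4^m$. The terms of degree $\nu$ cancel, so $\deg p_*\le2m$. Moreover, $p_*(1)=1$.

Divide $p_*=q_*h_0+k_0$ with $\deg k_0<m$, and put $h=h_0+k_0(1)$ and $k=k_0-k_0(1)q_*$. Then $p_*=q_*h+k$, with $h(1)=1$ and $k(1)=0$. Both polynomials have degree at most $m$, so we can expand

$$h=\sum_{i=0}^m\xi_iq_i,\qquad k=\sum_{i=0}^m\eta_iq_i,\qquad\text{where}\quad\sum_i\xi_i=1,\quad\sum_i\eta_i=0.$$

The real numbers $\xi_i$ and $\eta_i$ depend only on $m$.

**Algorithm 1.** RecombinedCycle($\mathbf v$)

1. $\mathbf x_0\leftarrow\mathbf 0$
2. For $i=1,\dots,m$: $\ \mathbf x_i\leftarrow\mathbf x_{i-1}+\alpha_iS^{-1}(\mathbf v-L\mathbf x_{i-1})$
3. $\mathbf x\leftarrow\sum_i\xi_i\mathbf x_i+PM_0^{-1}R(\mathbf v-L\mathbf x_m)$
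4. For $i=m,\dots,1$: $\ \mathbf x\leftarrow\mathbf x+\alpha_iS^{-1}(\mathbf v-L\mathbf x)$
5. Return $\mathbf x+\sum_i\eta_i\mathbf x_i$

The algorithm applies each operator as often as the cycle of [1] does. The two sums can be accumulated during line 2 in two extra vectors. We write $M_*^{-1}$ for the matrix of the algorithm and $E_*=I-M_*^{-1}L$.

**Lemma 1.** $E_*=p_*(J)-q_*(J)\,Q\,q_*(J)$.

*Proof.* Line 2 gives $\mathbf u-\mathbf x_i=q_i(J)\mathbf u$. Since $\sum\xi_i=1$, the error after line 3 is $(h(J)-Qq_*(J))\mathbf u$. Line 4 multiplies it by $q_*(J)$. Since $\sum\eta_i=0$, line 5 adds $k(J)\mathbf u$ to it. ∎

## 4 Spectral analysis of $E$

We first describe every error operator that one coarse solve can produce.

**Lemma 2.** Consider a two-level run with at most $2m$ smoothing steps and at most one coarse solve. Then $\mathbf u-\mathbf x=E\mathbf u$ with

$$E=p(J)-q(J)\,Q\,r(J),\qquad p(1)=1,\quad\deg p\le2m,\quad\deg q+\deg r\le2m.\tag{8}$$

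The polynomials depend only on the run, and are real if its coefficients are real. Moreover,

$$E=a(J)+\Sigma(I-J)g(J),\qquad a(t)=p(t)-\tfrac{1+t}2q(t)r(t),\quad g(t)=\tfrac12q(-t)r(t).\tag{9}$$

*Proof.* Before the coarse solve, all coarse corrections are zero. By induction, after $j$ smoothing steps each fine correction has the form $(I-J)w(J)\mathbf u$ with $\deg w<j$. Each fine residual has the form $Lw(J)\mathbf u$ with $\deg w\le j$.

Suppose the coarse solve follows $j_0$ smoothing steps. It returns $M_0^{-1}RL\,r(J)\mathbf u$ with $\deg r\le j_0$. All later coarse corrections are multiples of this vector, which prolongs to $Qr(J)\mathbf u$. Continuing the induction, the output is

$$\mathbf x=(I-J)w(J)\mathbf u+q(J)Qr(J)\mathbf u,\qquad\deg w<2m,\quad\deg q\le2m-j_0.$$

This gives (8) with $p=1-(1-t)w$. If there is no coarse solve, take $q=r=0$.

Finally, (2) gives $Q=\frac12(I+J)-\frac12\Sigma(I-J)$ and $q(J)\Sigma=\Sigma q(-J)$. Substituting these into (8) yields (9). ∎

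**Theorem 1.** Let $L$, $A$ and $D$ be nonsingular. Then

$$E_*^2=\rho_mE_*\qquad\text{and}\qquad E_*=\nu^2\rho_m\hat E.$$

The matrix $E_*$ is diagonalizable, with the eigenvalue $\rho_m$ of multiplicity $N-n$ and the eigenvalue $0$ of multiplicity $n$. If $L$ is HPD, then $M_*^{-1}$ is HPD and

$$\Big\|I-\frac2{2-\rho_m}M_*^{-1}L\Big\|_L=\frac{\rho_m}{2-\rho_m}.\tag{10}$$

*Proof.* Put

$$Z=-T_\nu(J)+(-1)^m\Sigma(I-J)U_{2m}(J).$$

By Lemma 1, (5), (7) and (9), we have $E_*=\frac{\rho_m}2(I+Z)$. Applying (9) to (4), with $q=r=W_m/\nu$ and $p=q^2$, and using (3), we get $\hat E=\frac1{2\nu^2}(I+Z)$. Thus $E_*=\nu^2\rho_m\hat E$.

The polynomial $T_\nu$ is odd, so the two terms of $Z$ anticommute. The polynomial $U_{2m}$ is even, so the square of the second term is $(I-J^2)U_{2m}(J)^2$. By (3), $Z^2=I$. Hence $E_*^2=\rho_mE_*$, and $E_*$ is diagonalizable.

From $\Sigma J=-J\Sigma$ we get $\operatorname{tr}J^j=0$ for odd $j$, and $\operatorname{tr}\Sigma J^j=0$ for all $j\ge1$. So $\operatorname{tr}Z=(-1)^mU_{2m}(0)\operatorname{tr}\Sigma=N-2n$, which gives the multiplicities.

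If $L$ is HPD, Lemma 1 shows that $E_*$ is self-adjoint in the energy inner product, and so is $Z$. Then $M_*^{-1}L=I-E_*$ is self-adjoint with positive spectrum, so $M_*^{-1}$ is HPD. The matrix in (10) equals $\frac{\rho_m}{2-\rho_m}Z$, and $\|Z\|_L=1$. ∎

As in [1], the two-point spectrum gives a direct method:

$$L^{-1}=\Big(I+\frac{E_*}{1-\rho_m}\Big)M_*^{-1}.\tag{11}$$

This formula requires two calls of Algorithm 1. Theorem 1 also removes the diagonalizability assumption from the clustering result of [1].

## 5 Optimality of the clustering

### 5.1 The model problem

Let $N$ be even and let $L=\operatorname{tridiag}(-\frac12,1,-\frac12)$, with the odd points forming the $A$-block. Then $S=I$, and $P$ is linear interpolation.

Put $\theta_k=k\pi/(N+1)$, and let $\mathbf s_k$ be the vector $(\sin j\theta_k)_{j=1}^N$ scaled by a positive factor to unit energy norm. These vectors are orthonormal in the energy inner product, and $J\mathbf s_k=\cos\theta_k\,\mathbf s_k$.

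The unscaled sine vectors have equal Euclidean lengths, and $\Sigma$ exchanges those with indices $k$ and $N+1-k$. Hence $\Sigma(I-J)\mathbf s_k=\sin\theta_k\,\mathbf s_{N+1-k}$. By (9),

$$E\mathbf s_k=a(\cos\theta_k)\,\mathbf s_k+f(\theta_k)\,\mathbf s_{N+1-k},\qquad f(\theta):=\tfrac12\sin\theta\;q(-\cos\theta)\,r(\cos\theta).\tag{12}$$

The indices $k$ and $N+1-k$ have opposite parity. Both $a(\cos\theta)$ and $f$ are trigonometric polynomials of degree at most $\nu$. The condition $p(1)=1$ becomes

$$a(1)+q(1)r(1)=1.\tag{13}$$

So a small error forces $q(1)r(1)$ to be near $1$. We will show that $f$ then cannot be too small.

**Remark 2.** For a cycle in symmetric product form, $r=q$ and $p=q^2$ with $q(1)=1$. Then $a=\frac{1-t}2q^2$, whose maximum modulus on $[-1,1]$ is at least $\nu^{-2}$ by the extremal property of $W_m$ [2, Section 2]. Changing only the smoothing parameters of [1] therefore gains nothing.

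### 5.2 Two inequalities

Let $d\sigma(y)=dy/(\pi\cosh y)$, a probability measure on $\mathbb R$. Let $G$ be Catalan's constant, so that $\int|y|\,d\sigma=4G/\pi$.

Under $\sigma$, the variable $\sinh y$ has the Cauchy distribution. The Poisson formula for the right half-plane therefore gives

$$\int\log|i\sinh y-z|\,d\sigma(y)=\log\max\{|1-z|,|1+z|\},\qquad z\in\mathbb C.\tag{14}$$

For $\operatorname{Re}z\le0$ this is immediate. For $\operatorname{Re}z>0$, replace $z$ by $-\bar z$, which leaves the integrand unchanged.

**Lemma 3.** Let $q$ and $r$ be nonzero complex polynomials, and define $f$ by (12). Then

$$|q(1)r(1)|=\frac{2\omega}{\rho_m}\exp\int\log\frac{|f(\frac\pi2+iy)|}{\cosh\nu y}\,d\sigma(y),\qquad\omega=\prod_{\operatorname{Re}z>0}\frac{|1-z|}{|1+z|}\le1.$$

The product runs over the zeros $z$ of $qr$, with multiplicity.

*Proof.* We have $2f(\frac\pi2+iy)=\cosh y\;q(i\sinh y)\,r(-i\sinh y)$. Apply (14) to each linear factor of $q$ and $r$, using that $\sigma$ is even. This gives

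$$|q(1)r(1)|=\omega\exp\int\log\frac{2|f(\frac\pi2+iy)|}{\cosh y}\,d\sigma.$$

For $q=r=q_*$ we have $\omega=1$, and $2f=(-1)^m\rho_m\sin\nu\theta$ by (5). Since $\nu$ is odd, the identity becomes

$$1=\rho_m\exp\int\log\frac{\cosh\nu y}{\cosh y}\,d\sigma.\tag{15}$$

Divide the first identity by the second. ∎

**Proposition 1.** $4e^{-4G\nu/\pi-\pi/(12\nu)}\le\rho_m\le4e^{-4G\nu/\pi}$, where $e^{4G/\pi}=3.2099\ldots$

*Proof.* Taking $z=1$ in (14) gives $\int\log\cosh y\,d\sigma=\log2$. Insert $\log\cosh\nu y=\nu|y|-\log2+\log(1+e^{-2\nu|y|})$ into (15). The integral of the last term lies between $0$ and $\frac2\pi\int_0^\infty\log(1+e^{-2\nu y})\,dy=\frac\pi{12\nu}$. ∎

Without its last term, the next inequality is that of Duffin and Schaeffer [10]. The last term is what makes our lower bound exact.

**Lemma 4.** Let $f$ be a real trigonometric polynomial of degree at most $\nu$, with $|f|\le1$ on $\mathbb R$. Let $b\cos(\nu\theta-\phi)$, with $b\ge0$, be its $\nu$-th harmonic. Then $b\le1$, and for real $x$ and $y$,

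$$|f(x+iy)|\le\cosh\nu y-(1-b)\sinh(\nu|y|)\tanh(|y|/2).$$

*Proof.* For real $\psi$, let $x_j=(\psi+j\pi)/\nu$ for $j=1,\dots,2\nu$. The lower harmonics cancel in the alternating sum, so

$$\frac1{2\nu}\sum_j(-1)^jf(x_j)=b\cos(\psi-\phi)\le b.$$

Taking $\psi=\phi$ shows that $b\le1$.

Put $F(\theta)=\cos(\nu\theta-\psi)-f(\theta)$. The numbers $w_j=(-1)^jF(x_j)/(2\nu)$ are nonnegative, and their sum is at least $1-b$. We have

$$\frac{F(\zeta)}{\sin(\nu\zeta-\psi)}=c+\sum_jw_j\cot\frac{\zeta-x_j}2$$

with a real constant $c$. Indeed, the quotient and the sum have the same poles and residues. Their difference is periodic, bounded, entire and real on the real axis.

By symmetry and continuity, it suffices to consider $\zeta=x+iy$ with $y>0$. Write $s=\sin(\nu\zeta-\psi)$. Then

$$-\operatorname{Im}\cot\frac{\zeta-x_j}2=\frac{\sinh y}{\cosh y-\cos(x-x_j)}\ge\tanh\frac y2,\qquad-\operatorname{Im}\cot(\nu\zeta-\psi)=\frac{\sinh\nu y\cosh\nu y}{|s|^2}.$$

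As $\psi$ varies, $s$ traces an ellipse around the origin. We can therefore choose $\psi$ so that $f(\zeta)/s=-i|f(\zeta)|/|s|$. Taking imaginary parts in the partial fraction expansion gives

$$|f(\zeta)|\le\frac{\sinh\nu y\cosh\nu y}{|s|}-(1-b)\,|s|\tanh\frac y2.$$

The claim follows because $|s|\ge\sinh\nu y$. ∎

### 5.3 The lower bound

**Theorem 2.** Consider two-level schemes with at most $2m$ smoothing steps and at most one coarse solve, applied to the Poisson matrix of even order $N$.

**(a)** Every stationary scheme with real coefficients, symmetric or not, satisfies

$$\sup_N\|E\|_L\ge\frac{\rho_m}{2-\rho_m}.$$

**(b)** For each even $N\ge8m+4$ there is a right-hand side $\mathbf v\ne\mathbf 0$ on which every run, with arbitrary complex coefficients, satisfies

$$\|\mathbf u-\mathbf x\|_L\ge\frac{\rho_m}6\|\mathbf u\|_L.$$

By (10), the scaled Algorithm 1 attains the bound in (a) on every HPD matrix.

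*Proof of (a).* Write $\rho=\rho_m$ and $\mu=q(1)r(1)$. Let $\varepsilon$ be the supremum, which we may assume finite. The points $\theta_k$ become dense in $[0,\pi]$, so (12) gives

$$a(\cos\theta)^2+f(\theta)^2\le\varepsilon^2\qquad\text{for all real }\theta.\tag{16}$$

If $\mu\le0$, then (13) gives $\varepsilon\ge a(1)\ge1$ and we are done. Assume $\mu>0$. Then $f\ne0$ and $\varepsilon>0$.

Let $2^\nu\varepsilon\beta$ be the coefficient of $t^{2m}$ in $qr$. Since $\deg p\le2m$, the $\nu$-th harmonic of $a(\cos\theta)$ is $-\varepsilon\beta\cos\nu\theta$. After replacing $f$ by $-f$ if necessary, the $\nu$-th harmonic of $f$ is $\varepsilon\beta\sin\nu\theta$.

Lemma 4, applied to $f/\varepsilon$, gives $|\beta|\le1$. Using $\tanh\nu|y|\ge\tanh|y|$ and $\tanh|y|\tanh(|y|/2)=1-1/\cosh y$, it also gives

$$\frac{|f(\frac\pi2+iy)|}{\varepsilon\cosh\nu y}\le1-(1-|\beta|)\Big(1-\frac1{\cosh y}\Big).$$

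We have $\int(1-1/\cosh y)\,d\sigma=1-2/\pi>1/3$. Lemma 3 and Jensen's inequality now yield

$$\mu\le\frac{2\varepsilon\omega}{\rho}\Big(1-\frac{1-|\beta|}3\Big).\tag{17}$$

*Case $\beta\ge0$.* By (16) and the Cauchy–Schwarz inequality,

$$H(\theta)=\varepsilon+a(\cos\theta)\cos\nu\theta-f(\theta)\sin\nu\theta$$

is nonnegative. It is a trigonometric polynomial of degree at most $2\nu-1$ with constant term $\varepsilon(1-\beta)$. Its average over the $2\nu$ points $j\pi/\nu$ equals this constant term. Hence

$$\varepsilon+a(1)=H(0)\le2\nu\varepsilon(1-\beta).$$

Combining this with (13), (17) and $\nu\rho\le1/3$, we obtain

$$1\le\varepsilon\Big[\frac2\rho-1+(1-\beta)\Big(2\nu-\frac2{3\rho}\Big)\Big]\le\varepsilon\Big(\frac2\rho-1\Big).$$

*Case $\beta<0$.* We claim that $\mu\le\frac{2\varepsilon}\rho\cdot\frac89$. If $|\beta|\le2/3$, this follows from (17).

Suppose $|\beta|>2/3$. The polynomial $qr$ is positive at $1$ and has a negative leading coefficient, so it has a real zero $z>1$. Thus $f$ contains a factor $z\pm\cos\theta$. Replace this factor by $1\pm z\cos\theta$. This does not increase $|f|$ on $\mathbb R$, because

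$$(z\pm t)^2-(1\pm zt)^2=(z^2-1)(1-t^2)\ge0\qquad(|t|\le1).$$

It multiplies the $\nu$-th harmonic by $z$, so Lemma 4 gives $z|\beta|\le1$. Hence $z<3/2$ and $\omega\le(z-1)/(z+1)<1/5$. The claim again follows from (17).

Since $8/9\le1-\rho$, equation (13) gives

$$1\le\varepsilon+\frac{2\varepsilon}\rho(1-\rho)=\varepsilon\Big(\frac2\rho-1\Big).$$

In both cases $\varepsilon\ge\rho/(2-\rho)$. ∎

*Proof of (b).* Take $\mathbf u=\sum_{k\text{ even}}\mathbf s_k$, so that $\|\mathbf u\|_L^2=N/2$, and let $\mathbf v=L\mathbf u$. Fix a run and put $\varepsilon=\|\mathbf u-\mathbf x\|_L/\|\mathbf u\|_L$. Let $\|a\|_2$ and $\|f\|_2$ be the root mean squares of $a(\cos\theta)$ and $f(\theta)$ over a period. By (12) and orthogonality,

$$N\varepsilon^2=2\sum_{k\text{ even}}\big(|a(\cos\theta_k)|^2+|f(\theta_k)|^2\big).$$

The points $\pm\theta_k$ with $k$ even, together with $0$, are $N+1$ equispaced points on the circle. Averaging over them is exact for trigonometric polynomials of degree $2\nu\le N$. Since $f(0)=0$,

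$$N\varepsilon^2=(N+1)\big(\|a\|_2^2+\|f\|_2^2\big)-|a(1)|^2.$$

The Cauchy–Schwarz inequality for Fourier coefficients gives $|a(1)|^2\le(2\nu+1)\|a\|_2^2$. As $N\ge4\nu$, it follows that

$$\varepsilon^2\ge\tfrac12\|a\|_2^2+\|f\|_2^2.$$

The same inequality gives, for $y\neq0$,

$$|f(\tfrac\pi2+iy)|\le\frac{e^{\nu|y|}\,\|f\|_2}{\sqrt{1-e^{-2|y|}}}\le\frac{2\cosh(\nu y)\,\|f\|_2}{\sqrt{2|\sinh y|\,e^{-|y|}}}.$$

Taking $z=0$ in (14) gives $\int\log|\sinh y|\,d\sigma=0$. Lemma 3 therefore yields

$$|q(1)r(1)|\le\frac{2\sqrt2\,e^{2G/\pi}}{\rho_m}\|f\|_2\le\frac{\sqrt{26}}{\rho_m}\|f\|_2.$$

This bound is trivial if $qr=0$. Finally, by (13) and (6),

$$1\le\sqrt{2\nu+1}\,\|a\|_2+\frac{\sqrt{26}}{\rho_m}\|f\|_2\le\varepsilon\Big(4\nu+2+\frac{26}{\rho_m^2}\Big)^{1/2}\le\frac{6\varepsilon}{\rho_m}.\qquad∎$$

**Remark 3.** Suppose a real stationary scheme as in Theorem 2 defines an HPD preconditioner $M^{-1}$, and that the spectrum of $M^{-1}L$ lies in $[\mu_1,\mu_2]$ for all the Poisson matrices. Scaling its output by $2/(\mu_1+\mu_2)$ and applying (a) gives $\mu_1/\mu_2\le1-\rho_m$. So the spectrum $\{1-\rho_m,1\}$ of $M_*^{-1}L$ is also optimal among preconditioners that do not cluster.

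## 6 Optimality of the direct method

Applying (11) recursively gives a direct scheme on every hierarchy. It makes $2^j$ restrictions to level $j$, $2^j$ prolongations from level $j$, and $2^\ell$ coarsest solves. We show that none of these counts can be reduced.

For $\mathbf t=(t_1,\dots,t_\ell)\in(-1,1)^\ell$, let

$$L(\mathbf t)=\Lambda(t_1)\otimes\dots\otimes\Lambda(t_\ell),\qquad\Lambda(t)=\begin{bmatrix}1&t\\t&1\end{bmatrix},$$

and partition each level into its two halves. Then $L_j$ is a positive multiple of $\Lambda(t_{j+1})\otimes\dots\otimes\Lambda(t_\ell)$, which has order $2^{\ell-j}$.

Represent each residual $\mathbf r$ on level $j$ by $L_j^{-1}\mathbf r$. Multiplication by $L_j$ and the coarsest solve then act as the identity. Smoothing, restriction and prolongation act as

$$\Lambda(t_{j+1})\otimes I,\qquad[\,0\ \ 1\,]\otimes I,\qquad\begin{bmatrix}-t_{j+1}\\1\end{bmatrix}\otimes I,\tag{18}$$

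respectively. A fixed run with at most $\tau$ steps therefore returns $X(\mathbf t)\mathbf u$, where the entries of $X$ are polynomials of degree at most $\tau$. Let $X_j(\mathbf t)$ be the matrix obtained from the same run when every correction on level $j$ is replaced by zero.

**Lemma 5.** For $j=0,\dots,\ell$, the polynomial $\det(I-X_j(\mathbf t))$ is not identically zero.

*Proof.* We use induction on $j$, starting from $X_0=0$. Let $j<\ell$, and replace all corrections on level $j+1$ by zero. Every correction on level $j$ is then a combination of outputs of smoothing steps on that level.

Now replace the smoothing operator on level $j$ by multiplication with a scalar $x$. By (18), all steps that affect the output act trivially on the tensor factors $j+1,\dots,\ell$. The run thus has the matrix $Y(x)\otimes I_{2^{\ell-j}}$, where $Y(x)$ is polynomial in $x,t_1,\dots,t_j$.

For $x=0$, all corrections on level $j$ vanish, so $X_j=Y(0)\otimes I$. By the induction hypothesis, $\Delta(x)=\det(I-Y(x))$ is a nonzero polynomial in $x,t_1,\dots,t_j$.

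The true smoothing operator applies $\Lambda(t_{j+1})$ to factor $j+1$. Its eigenvalues are $1\pm t_{j+1}$. Diagonalizing that factor gives

$$\det(I-X_{j+1})=\big[\Delta(1+t_{j+1})\,\Delta(1-t_{j+1})\big]^{2^{\ell-j-1}}.$$

Since $t_{j+1}$ is a new variable, neither factor vanishes identically. ∎

**Theorem 3.** For all $\ell,\tau\ge1$ there are a real HPD matrix $L$ with condition number at most $2$, a hierarchy $L_0,\dots,L_\ell$, and a right-hand side $\mathbf v$ with the following property. Every run with at most $\tau$ steps that returns $L^{-1}\mathbf v$ contains

- at least $2^j$ restrictions to level $j$ and $2^j$ prolongations from level $j$, for each $j=1,\dots,\ell$;
- at least $2^\ell$ coarsest solves.

The steps and coefficients may depend on $L$ and $\mathbf v$ in any way.

*Proof.* Choose a set $\Gamma$ of $\tau+1$ positive numbers, small enough that $\big((1+t)/(1-t)\big)^\ell\le2$ for all $t\in\Gamma$. Let

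$$L=\bigoplus_{\mathbf t\in\Gamma^\ell}\bigoplus_{i=1}^{2^\ell}L(\mathbf t),\qquad\mathbf u=\bigoplus_{\mathbf t\in\Gamma^\ell}\bigoplus_{i=1}^{2^\ell}\mathbf e_i,\qquad\mathbf v=L\mathbf u,$$

where $\mathbf e_i$ are the coordinate vectors. Partition each summand as above.

A run acts on all summands with the same coefficients. If it returns $\mathbf u$, then $X(\mathbf t)=I$ on the grid $\Gamma^\ell$. The entries of $X$ have degree at most $\tau$, so $X(\mathbf t)=I$ identically.

Suppose the run contains $s$ prolongations from level $j$. Regard their inputs $\mathbf y_1,\dots,\mathbf y_s\in\mathbb C^{2^{\ell-j}}$ as independent variables. By linearity, the output on a summand with solution $\mathbf w$ is

$$X_j\mathbf w+\sum_{i=1}^sK_i\mathbf y_i,$$

where the matrices $K_i$ depend only on $\mathbf t$. Hence $I-X_j=X-X_j$ has rank at most $s\,2^{\ell-j}$ for every $\mathbf t$. By Lemma 5, its rank is $2^\ell$ for some $\mathbf t$. So $s\ge2^j$.

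Setting the outputs of all restrictions to level $j$ to zero also produces $X_j$. Setting the outputs of all coarsest solves to zero produces $X_\ell$. The same rank argument gives the remaining counts. ∎

The matrix has to depend on $\tau$. For a fixed HPD matrix, conjugate gradients preconditioned with $S^{-1}$ terminate without using any coarse level. The case $\ell=1$ shows that no fixed number of block Jacobi steps, however they are combined, turns one ideal coarse correction into a direct method for all HPD matrices.

## 7 Consequences for practice

### 7.1 Conditioning of the preconditioned system

For matrices with an indefinite Hermitian part, the experiments in [1] show the condition number of $\hat M^{-1}L$ growing with $m$. The identity $E_*=\nu^2\rho_m\hat E$ reduces this growth.

**Proposition 2.** Let $L$, $A$ and $D$ be nonsingular, and let $\hat\kappa$ be the condition number of $\hat M^{-1}L$ in some induced norm. In the same norm,

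$$\kappa(M_*^{-1}L)\le\frac{\big(1+\nu^2\rho_m(1+\sqrt{\hat\kappa})\big)^2}{1-\rho_m}.$$

*Proof.* Both $I-\hat E$ and its inverse $I+\hat E/(1-\nu^{-2})$ have norm at least $\|\hat E\|-1$. Hence $\|\hat E\|\le1+\sqrt{\hat\kappa}$. By (11), $\kappa(I-E_*)\le(1+\|E_*\|)^2/(1-\rho_m)$. Now insert $\|E_*\|=\nu^2\rho_m\|\hat E\|$. ∎

For $m=6$, the value reported in [1] is about $10^8$. With $\hat\kappa=10^8$, the proposition gives $\kappa(M_*^{-1}L)<8$.

### 7.2 The V-cycle

Replace $M_0^{-1}$ in Algorithm 1 by one recursive call, and solve exactly on level $\ell$. Let $E_j$ be the resulting error operator on level $j$. The proof below follows the usual induction for V-cycles [2, 3].

**Theorem 4.** For every hierarchy with $L$ HPD, the operator $E_0$ is self-adjoint and positive semidefinite in the energy inner product, and

$$\|E_0\|_L\le\delta:=\frac{4(m+1)\rho_m}{1+2(m+1)\rho_m}.$$

*Proof.* By (6), $\delta<1$. We first show that

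$$1-T_\nu(t)\le4(m+1)\Big(1-\frac{1+t}2q_*(t)^2\Big),\qquad-1\le t\le1.\tag{19}$$

For $t\le0$ we have $|q_*(t)|\le1$. The last bracket is then at least $1/2$, and the left side is at most $2$.

For $t=1-2x$ with $0<x\le1/2$, each factor of $q_*$ lies in $[0,1-x]$. The bracket is therefore at least $1-(1-x)^\nu\ge\nu x/(1+\nu x)$. The left side is at most $2\min\{1,\nu^2x\}$. Their ratio is at most $2(1+\nu)=4(m+1)$. At $t=1$ both sides vanish, which proves (19).

We now order operators in the energy inner product of their level. We have $E_\ell=0$. Assume $0\preceq E_{j+1}\preceq\delta I$, and omit the index $j$ from the operators of level $j$. The adjoint of $P$ is $P^\dagger=M_0^{-1}RL$, and $PP^\dagger=Q$. The computation in Lemma 1 gives

$$E_j=E_*+q_*(J)PE_{j+1}P^\dagger q_*(J).$$

Therefore

$$0\preceq E_j\preceq E_*+\delta\,q_*(J)Qq_*(J)=(1-\delta)E_*+\delta\,p_*(J).$$

The matrix $L(I-J-E^{(c)})=L\operatorname{diag}(0,D^{-1})L$ is positive semidefinite, so $E^{(c)}\preceq I-J$. By Theorem 1, (3) and (4),

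$$E_*=\rho_mW_m(J)E^{(c)}W_m(J)\preceq\rho_m\big(I-T_\nu(J)\big).$$

Using (7), we conclude that $E_j\preceq\varphi(J)$, where

$$\varphi(t)=\Big(1-\frac\delta2\Big)\rho_m\big(1-T_\nu(t)\big)+\delta\,\frac{1+t}2q_*(t)^2.$$

Since $(1-\delta/2)\cdot4(m+1)\rho_m=\delta$, inequality (19) gives $\varphi\le\delta$ on $[-1,1]$. This completes the induction. ∎

Two-level hierarchies are a special case. By Theorem 2, no level-independent bound for a V-cycle scheme with $2m$ smoothing steps per level can be below $\rho_m/6$. The exponential rate in Theorem 4 is therefore sharp.

## 8 Conclusion and future work

With block Jacobi smoothing and ideal transfer operators, $2m$ smoothing steps and one coarse solve give a two-point spectrum of width $\rho_m$. This width decreases by a factor of about ten each time $m$ increases by one, and it is exactly optimal among real stationary schemes. An exact solution requires the full W-cycle count of coarse visits in the worst case.

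We do not know whether the factor $m+1$ in Theorem 4 is necessary, nor the best constant in Theorem 2(b). Our bounds count operator applications, and the ideal operators are dense in general. The effects of sparse approximations and of rounding errors on Algorithm 1 remain to be analyzed.

## References

[1] J. P. Lucero Lorca, C. McCoid and M. Outrata, On spectral clustering in algebraic multigrid methods, arXiv:2511.12298.

[2] J. Lottes, Optimal polynomial smoothers for multigrid V-cycles, arXiv:2202.08830.

[3] S. F. McCormick, Multigrid methods for variational problems: general theory for the V-cycle, *SIAM J. Numer. Anal.* 22 (1985), 634–643.

[4] M. Phillips and P. Fischer, Optimal Chebyshev smoothers and one-sided V-cycles, arXiv:2210.03179.

[5] A. Kaya, Multigrid as an exact solver, arXiv:2101.12005.

[6] H. Kneser, Das Maximum des Produkts zweier Polynome, *Sitzungsber. Preuss. Akad. Wiss. Phys.-Math. Kl.* (1934).

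[7] P. B. Borwein, Exact inequalities for the norms of factors of polynomials, *Canad. J. Math.* 46 (1994), 687–698.

[8] D. W. Boyd, Sharp inequalities for the product of polynomials, *Bull. London Math. Soc.* 26 (1994), 449–454.

[9] I. E. Pritsker, Products of polynomials in uniform norms, *Trans. Amer. Math. Soc.* 353 (2001), 3971–3993.

[10] R. J. Duffin and A. C. Schaeffer, Some inequalities concerning functions of exponential type, *Bull. Amer. Math. Soc.* 43 (1937), 554–556.

[11] Y. Notay and P. S. Vassilevski, Recursive Krylov-based multigrid cycles, *Numer. Linear Algebra Appl.* 15 (2008), 473–487.
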